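\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\claim}[1]{\par\medskip\noindent{\bf Claim #1:} }
\newcommand{\pfclaim}{\par\noindent{\bf Proof of claim:} }
\newcommand{\claimdone}{\hfill$\blacksquare$\par\medskip}

\title{The critical exponent of metastability for the proximal point algorithm in CAT(0) half-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a CAT(0) space bi-Lipschitz to a Euclidean half-space of dimension $m$, the rate of metastability of Leu\c stean and Sipo\c s for the proximal point algorithm, with error $1/(k+1)$, is a recursion of depth of order $k^m$. For the Euclidean metric, depth $O(k)$ suffices. We prove that for $m\ge3$ the critical exponent over all such spaces is $m-1$. Each of them admits a rate of depth $O(k^s)$ with $s<m-1$. For each $D<m-1$ there is one in which every rate that is uniform in the objective function needs depth at least of order $k^D$ on sufficiently large nondecreasing counterfunctions. For $m=2$ the depth stays linear. For $m\geq 3$ we also construct CAT(0) metrics on the half-space, with distortion arbitrarily close to $1$, in which the algorithm converges along a path of infinite length.
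\end{abstract}

\section{Introduction}

Consider a convex, lower semicontinuous (lsc), proper function $f$ on a complete CAT(0) space $X$, and suppose that $f$ attains its minimum. Given $x\in X$ and positive step-sizes $(\gamma_n)$, the {\it proximal point algorithm} is the sequence
\[
x_0:=x,\qquad x_{n+1}:=J_{\gamma_n}x_n,\qquad\text{where}\quad
J_\gamma x:={\arg\!\min}_{y\in X}\Big[f(y)+\frac1{2\gamma}d^2(x,y)\Big].
\]
By a theorem of Ba\v c\'ak \cite{Bac13}, it converges to a minimizer when $\sum\gamma_n=\infty$ and $X$ is locally compact.

The speed of convergence cannot be bounded uniformly in $f$, so quantitative versions of this result use metastability (see \cite{Koh08}). For $k\in\N$ and a {\it counterfunction} $g:\N\to\N$, call $N\in\N$ {\it $(k,g)$-metastable} if
\[
d(x_i,x_j)\le\frac1{k+1}\qquad\text{whenever } N\le i,j\le N+g(N).
\]
A {\it rate of metastability} is an upper bound $\Phi(k,g)$ on the least such $N$. Building on \cite{KLN18}, Leu\c stean and Sipo\c s obtained the following one.

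\begin{theorem}[{\cite[Theorem 4.1(i)]{LS18}}]\label{LS}
Let $X$ have a modulus of total boundedness $\alpha$, let $\sum\gamma_n=\infty$, and let $x$ be within distance $b$ of a minimizer. A rate of metastability for $(x_n)$ is obtained by starting from $0$ and applying $\alpha(4k+3)$ times the map
\[
n\mapsto\beta\Big(\max_{i\le n}\chi(i,g(i),4k+3)\Big),
\]
where $\beta,\chi$ are explicit nondecreasing functions that depend only on $b$ and on moduli for $(\gamma_n)$.
\end{theorem}

For large $g$, the size of such a rate is governed by its {\it depth}, the number of nested applications of $g$. We ask how far the depth $\alpha(4k+3)$ can be lowered. On a Euclidean ball of dimension $m$ it has order $k^m$. Yet order $k$ suffices there, because proximal sequences are self-contracted, and the length of a self-contracted curve in $\R^m$ is at most a constant times its diameter \cite{MP91,DLS10,DDDL15}.

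The modulus $\alpha$, however, is essentially unaffected by a bi-Lipschitz change of metric. It is therefore natural to test Theorem~\ref{LS} on all CAT(0) metrics equivalent to a Euclidean one. Let $\R^m_+:=\R^{m-1}\times[0,\infty)$. By a {\it $\lambda$-half-space} of dimension $m$ we mean $\R^m_+$ with a CAT(0) metric $d$ such that
\begin{equation}\label{bilip}
|x-y|\le d(x,y)\le\lambda|x-y|\qquad\text{for all }x,y.
\end{equation}
The algorithm stays in a closed ball around a minimizer. This ball is a compact CAT(0) space whose least modulus of total boundedness has order $k^m$, so Theorem~\ref{LS} again gives depth of order $k^m$. We prove the following.

\begin{enumerate}[(a)]
\item Every $\lambda$-half-space admits a rate of depth $O(k^s)$, independent of $f$ and of the step-sizes. Here $s=1$ if $m=2$, and $s=s(m,\lambda)<m-1$ if $m\ge3$ (Theorem~\ref{upper}).
\item Let $m\ge3$ and $1<D<m-1$. For some $\lambda$, there is a $\lambda$-half-space in which every rate independent of $f$ needs depth at least of order $k^D$. This holds for all step-sizes with divergent sum and, for each $k$, for all sufficiently large nondecreasing $g$ (Theorems~\ref{lower} and~\ref{main}).
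\item In (b), one may take $\lambda=1+O(\sqrt{D-1})$ as $D\to1$. So for $m\ge3$ and every $\lambda>1$, linear depth fails in some $\lambda$-half-space. The same space carries a convergent proximal sequence of infinite length.
\end{enumerate}

The closest earlier results concern rectifiability. Ohta \cite{Oht20} showed that proximal sequences in CAT(0) spaces are self-contracted, and bounded their length under uniform assumptions on the local structure. Zolotov \cite{Zol18} and Lebedeva, Ohta and Zolotov \cite{LOZ21} proved finite length of bounded self-contracted curves in complete, locally compact CAT(0) spaces with extendable geodesics. Doubling spaces with bounded self-contracted curves of infinite length, among them a tree, are given in \cite[Section 8]{LOZ21}.

In a $\lambda$-half-space, geodesics can be extended until they meet the boundary. The problem is thus to measure the effect of the boundary. For (a), we combine a local version of Ohta's argument with a porosity estimate. For (b) and (c), we force the algorithm to follow the snowflaked boundary of a Grushin half-plane, a space known to be CAT(0) \cite{DHPW23}. We then thicken this half-plane to a convex wedge bi-Lipschitz to $\R^m_+$. For (b) the last step uses theorems of Romney and Vellis \cite{RV17} and of Tukia and V\"ais\"al\"a \cite{TV82}; for (c) it is an explicit construction.

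Let us fix some notation. We write $\tilde g(n):=n+g(n)$, and $\sigma^{(l)}$ for the $l$-th iterate of a map $\sigma$. A {\it modulus of total boundedness} is a function $\alpha$ such that among any $\alpha(k)+1$ points, two are within distance $1/(k+1)$. The {\it number of $\varepsilon$-fluctuations} of $(x_n)$, denoted by $\Fl(\varepsilon)$, is the supremum of all $M$ for which there are indices
\[
i_1<j_1\le i_2<j_2\le\dots\le i_M<j_M\quad\text{with}\quad d(x_{i_l},x_{j_l})>\varepsilon\ \text{ for all } l.
\]
The {\it length} $\sum_nd(x_n,x_{n+1})$ of the sequence is at least $\varepsilon\Fl(\varepsilon)$.

\section{Preliminaries and first results}

In this section $X$ is a complete CAT(0) space. We denote geodesic segments by $[x,y]$, closed balls by $B(x,R)$ and Alexandrov angles by $\angle_x(y,z)$.

We use the following facts from \cite{BH99}. Local geodesics are geodesics. The distance to a nonempty closed convex set $H$ is a convex function. A point $q\in H$ is nearest to $x\notin H$ if and only if $\angle_q(x,y)\ge\pi/2$ for all $y\in H\setminus\{q\}$. Angles satisfy the triangle inequality and do not exceed comparison angles. Finally, if $y,z\ne x$ and $z(t)$ is the point of $[x,z]$ at distance $t$ from $x$, then
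\begin{equation}\label{fv}
d(z(t),y)=d(x,y)-t\cos\angle_x(z,y)+o(t)\qquad(t\to0).
\end{equation}

The next two lemmas are known; see \cite{KS14} for the first and \cite{DDDL15,Oht20} for the second.

\begin{lemma}\label{fl-meta}
If $\Fl(1/(k+1))\le M\in\N$, then some $N\le\tilde g^{(M)}(0)$ is $(k,g)$-metastable.
\end{lemma}
\begin{proof}
Otherwise each of the $M+1$ intervals from $\tilde g^{(l)}(0)$ to $\tilde g^{(l+1)}(0)$, $0\le l\le M$, contains a fluctuation.
\end{proof}

\begin{lemma}\label{sc}
Let $(x_n)$ be the proximal point algorithm for $f$, let $p$ be a minimizer, and let $\xi:[0,T]\to X$ parametrize the geodesic polygon $x_0x_1\ldots x_n$ by arc length. Then $\xi$ is injective, stays in $B(p,d(x_0,p))$, and is self-contracted, that is,
\begin{equation}\label{eq-sc}
d(\xi(t_2),\xi(t_3))\le d(\xi(t_1),\xi(t_3))\qquad\text{for } t_1\le t_2\le t_3.
\end{equation}
\end{lemma}
\begin{proof}
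The closed convex set $\{f\le f(x_{i+1})\}$ contains $p$ and the polygon from $x_{i+1}$ onwards, and its nearest point to $x_i$ is $x_{i+1}$. For $y$ in this set, the angle condition shows that the convex function $d(\cdot,y)$ attains its minimum over $[x_i,x_{i+1}]$ at $x_{i+1}$. Hence it is nonincreasing along this edge. This gives the inclusion in the ball and \eqref{eq-sc}. If $\xi(t_1)=\xi(t_3)$, then $\xi$ is constant on $[t_1,t_3]$ by \eqref{eq-sc}, so $t_1=t_3$.
\end{proof}

We shall also need to make the algorithm follow a given polygon. Call a convergent sequence $(y_i)_{i\ge0}$ {\it admissible} if for each $i\ge1$ we have $\ell_i:=d(y_{i-1},y_i)>0$ and there is a closed convex set $H_i$, containing all $y_j$ with $j>i$, such that
\[
\delta_i:=d(y_i,H_i)>0\qquad\text{and}\qquad d(y_{i-1},H_i)=\ell_i+\delta_i.
\]
The idea of building a convex function from prescribed convex sets and rapidly decreasing slopes is familiar in Euclidean space; see \cite[Section 7]{DLS10} and, for prescribed gradient curves, \cite{DCL19}.

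\begin{proposition}\label{realize}
Let $(y_i)$ be admissible with limit $p$. There are numbers $A_i>0$ with the following property. Let $(\gamma_n)$ be positive step-sizes, put $t_n:=\sum_{j<n}\gamma_j$, and let the integers $0=n_0<n_1<\cdots$ satisfy
\begin{equation}\label{times}
t_{n_i}-t_{n_{i-1}}\ge A_i(1+t_{n_{i-1}})\qquad(i\ge1).
\end{equation}
Then there is a convex $1$-Lipschitz $f:X\to\R$, minimized at $p$, for which the algorithm starting with $y_0$ runs along the polygon $y_0y_1\ldots$ and satisfies $x_{n_i}=y_i$ for all $i$.
\end{proposition}
\begin{proof}
Put $T_i:=t_{n_i}-t_{n_{i-1}}$ and $c_i:=\ell_i/T_i$. By \eqref{times}, $T_1\ge A_1$ and $T_{i+1}\ge A_{i+1}T_i$. So the $A_i$ can be chosen, in terms of $(\ell_i)$ and $(\delta_i)$ only, to ensure that
\[
c_{i+1}\le c_i\le1,\qquad c_{i+1}\ell_{i+1}\le\tfrac12c_i\min\{\ell_i,\delta_i\}.
\]
The numbers $w_i:=\sum_{j>i}c_j\ell_j$ are then finite, and $w_i\le c_i\delta_i$ for $i\ge1$. Define
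\[
f_i:=c_i\big(d(\cdot,H_i)-\delta_i\big)+w_i,\qquad f:=\max\Big\{0,\sup_{i\ge1}f_i\Big\}.
\]
Each $f_i$ is convex, $c_i$-Lipschitz and nonpositive on $H_i$, which contains $p$. Thus $f$ is convex and $1$-Lipschitz, and $f(p)=0=\min f$.

Along $[y_{i-1},y_i]$ the function $f_i$ drops from $w_{i-1}$ to $w_i$, that is, by $c_i\ell_i$. Being $c_i$-Lipschitz, it is affine there with slope $-c_i$. Moreover, $f_j(y_i)\le w_i$ for all $i\geq0$ and $j\geq1$. For $i>j$ this holds because $y_i\in H_j$. For $i\le j$ we have
\[
f_j(y_i)\le w_j+c_j(\ell_{i+1}+\dots+\ell_j)\le w_i.
\]
By convexity, $f_j\le f_i$ on $[y_{i-1},y_i]$, so $f=f_i$ on this edge.

Now let $x,y$ lie on this edge, with $y$ further along by $c_i\gamma$. For every $z\in X$,
\[
f(z)+\frac{d^2(x,z)}{2\gamma}\ge f_i(x)-c_id(x,z)+\frac{d^2(x,z)}{2\gamma}\ge f_i(x)-\frac{c_i^2\gamma}2,
\]
with equality for $z=y$. Hence $J_\gamma x=y$. Since $c_iT_i=\ell_i$, the conclusion follows by induction.
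\end{proof}

\section{A rate of metastability for CAT(0) half-spaces}

This section is devoted to the upper bound.

\begin{theorem}\label{upper}
Let $m\ge2$ and $\lambda\ge1$. There are constants $C$ and $s$ depending only on $m$ and $\lambda$, with $s=1$ for $m=2$ and $1<s<m-1$ for $m\ge3$, such that the following holds.

Let $f$ be a convex lsc proper function on a $\lambda$-half-space $X$ of dimension $m$. Let $(x_n)$ be the proximal point algorithm with arbitrary positive step-sizes, and let $b>0$ satisfy $d(x_0,p)\le b$ for some minimizer $p$. Then $\Fl(\varepsilon)\le C(b/\varepsilon)^s$ for all $\varepsilon>0$, and
\[
\Phi(k,g):=\tilde g^{(\lfloor Cb^s(k+1)^s\rfloor)}(0)
\]
is a rate of metastability for $(x_n)$. If $m=2$, the length of $(x_n)$ is at most $Cb$.
\end{theorem}
\begin{proof}
By Lemma~\ref{fl-meta}, it is enough to bound the fluctuations and, for $m=2$, the length. Rescaling both metrics, we assume that $b=1$. The letter $C$ denotes varying constants that depend only on $m$ and $\lambda$.

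Let $\xi:[0,T]\to X$ be a polygon as in Lemma~\ref{sc}, and let $E$ be its image, which has diameter at most $2$. Write $\nu(S)$ for the Lebesgue measure of $\xi^{-1}(S)$. The last coordinate $h(x)$, the {\it height} of $x$, is $1$-Lipschitz. A set is {\it $\delta$-separated} if its points are at mutual distances at least $\delta$. By \eqref{bilip} and comparison of volumes,
\begin{equation}\label{pack}
|S|\le(1+2\lambda R/\delta)^m\quad\text{for every $\delta$-separated } S\subseteq B(x,R).
\end{equation}

The first claim adapts the directional arguments of \cite{DDDL15,Oht20}.

\claim{1} If $h(o)\ge3R>0$, then $\nu(B(o,R))\le CR$.
\pfclaim
A nontrivial segment $[q,w]$ with $h(w)>0$ can be prolonged beyond $w$ (cf.\ \cite[II.5.12]{BH99}). Otherwise the geodesic contraction to $q$ would contract $X\setminus\{w\}$ within itself, whereas this set has the homotopy type of $S^{m-1}$. Now let $x\in B(o,R)$, so that $h>0$ on $B(x,R)$. A nontrivial segment ending in $B(x,R)$ has, by compactness, a longest prolongation ending in $B(x,R)$. By the above, this prolongation ends at distance exactly $R$ from $x$.

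Each edge of $\xi$ meets $B(o,R)$ in a segment or not at all. It therefore suffices to prove that $\sum_id(u_i,u_{i+1})\le CR$ for distinct points $u_0,\dots,u_n\in E\cap B(o,R)$, listed in the order in which $\xi$ visits them. Fix $i<n$, and put $x:=u_i$ and $Y:=\{u_j\mid j>i\}$. By \eqref{eq-sc}, for all $y,y'\in Y$,
\begin{equation}\label{future}
\angle_x(y,y')\le\pi/2\qquad\text{and}\qquad d(x,u_{i+1})\le2d(x,y).
\end{equation}

Choose a maximal family $y_1,\dots,y_l\in Y$ with mutual angles at $x$ at least $\pi/3$. Prolong or shorten the segments $[x,y_j]$ to length $R$. Their endpoints are $R$-separated, so $l\le l_0:=(1+2\lambda)^m$. By maximality and \eqref{future}, $\sum_j\cos\angle_x(y_j,y)\ge1/2$ for every $y\in Y$.

Let $y_j(t)$ be the point of $[x,y_j]$ at distance $t$ from $x$. Put $q_1:=y_1(t)$, let $q_j$ be the point of $[q_{j-1},y_j(t)]$ at the fraction $1/j$ of its length from $q_{j-1}$, and set $q:=q_l$. Then $d(x,q)\le t$. For small $t>0$, convexity and \eqref{fv} give
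\[
d(q,y)\le\frac1l\sum_{j=1}^ld(y_j(t),y)\le d(x,y)-\frac t{3l_0}\qquad(y\in Y).
\]
Hence $q\ne x$ and, by convexity and \eqref{fv} again, $\cos\angle_x(q,y)\ge1/(3l_0)$. Define $\omega\in(0,\pi/4)$ by $\sin2\omega=1/(3l_0)$, and prolong $[q,x]$ to a point $z'$ with $d(x,z')=R$. Then $\angle_x(z',y)\ge\pi/2+2\omega$ for all $y\in Y$.

Fix, independently of $i$, a maximal $(R\sin\omega)$-separated set $Z\subseteq B(o,2R)$. By \eqref{pack}, $|Z|\le C$. Some $z\in Z$ has $d(z,z')\le R\sin\omega$, so $\angle_x(z,z')\le\omega$ and $\angle_x(z,y)\ge\pi/2+\omega$. By angle comparison and \eqref{future},
\[
d(z,y)\ge d(z,x)+d(x,y)\sin\omega\ge d(z,u_i)+\tfrac12d(u_i,u_{i+1})\sin\omega\qquad(y\in Y).
\]
Every summand of $V_i:=\sum_{z\in Z}\min_{j\ge i}d(z,u_j)$ is nondecreasing in $i$, so
\[
V_{i+1}-V_i\ge\tfrac12d(u_i,u_{i+1})\sin\omega.
\]
As $0\le V_i\le3R|Z|$, summation proves the claim.
\claimdone

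Put $E_0:=E\cap\{h>1/2\}$ and $E_j:=E\cap\{2^{-j-1}<h\le2^{-j}\}$ for $j\ge1$. Let $P_j$ be a maximal $(2^{-j}/6)$-separated subset of $E_j$. Claim 1 and \eqref{pack} give
\begin{equation}\label{layers}
\nu(E_j)\le C2^{-j}|P_j|,\qquad |P_0|\le C.
\end{equation}
To bound $|P_j|$, we show that $E$ leaves holes along the boundary. For $m\geq3$ the argument is of the kind used to prove that monotone subsets of Euclidean space are porous \cite{HZ12}.

\claim{2} Let $\Gamma\subseteq X$ be connected, with $d(w,E)<\delta$ for all $w\in\Gamma$. If $t_1\le t\le t_2$ and $d(\xi(t_i),\Gamma)<\delta$ for $i=1,2$, then $d(\xi(t),\Gamma)<3\delta$.
\pfclaim
The open $\delta$-neighbourhoods of $\xi([0,t])$ and $\xi([t,T])$ cover $\Gamma$, and both meet it. So there are $w\in\Gamma$ and $t'\le t\le t''$ such that $\xi(t')$ and $\xi(t'')$ are at distance less than $\delta$ from $w$. By \eqref{eq-sc}, $d(\xi(t),\xi(t''))<2\delta$.
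\claimdone

\claim{3} Let $m\ge3$. There is $s\in(1,m-1)$, depending only on $m$ and $\lambda$, such that for $0<r\le4$ every $(r/6)$-separated subset of $E\cap\{h\le r\}$ has at most $Cr^{-s}$ points.
\pfclaim
Every Euclidean circle of radius $R$ in $\{h=0\}$ contains a point $w$ with $d(w,E)\ge R/3$. Suppose not. Take equally spaced points $w_1,w_2,w_3$ on the circle and parameters $t_i$ with $d(\xi(t_i),w_i)<R/3$, numbered so that $t_1\le t_2\le t_3$. Let $\Gamma$ be the shorter arc from $w_1$ to $w_3$. Claim 2 gives $d(w_2,\Gamma)<4R/3$, whereas $d(w_2,\Gamma)\ge\sqrt3R$.

Fix an integer $\Lambda>6\lambda\sqrt m$. A {\it box of generation $l$} is a set $Q\times[0,\Lambda^{-l}]$, where $Q$ is a closed cube of the grid $\Lambda^{-l}\mathbb Z^{m-1}$. It contains $\Lambda^{m-1}$ boxes of generation $l+1$, each of $d$-diameter less than $\Lambda^{-l}/6$. Its base contains a circle of radius $\Lambda^{-l}/2$, so one of these smaller boxes misses $E$. Consequently $E$ meets at most $C\Lambda^{ls}$ boxes of generation $l\geq0$, where
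\[
s:=\frac{\log(\Lambda^{m-1}-1)}{\log\Lambda}\in(1,m-1).
\]
For $r\le1$, choose $l$ with $\Lambda^{-l-1}<r\le\Lambda^{-l}$ and apply \eqref{pack} in each of these boxes. For $1<r\le4$, apply \eqref{pack} to $E$.
\claimdone

\claim{4} Let $m=2$. Then $\sum_{j\ge1}2^{-j}|P_j|\le C$.
\pfclaim
Let $y=\xi(t)\in P_j$, $h:=h(y)$ and $\delta:=h/3$. Let $w_0$ be the boundary point below $y$. Let $I$ be the boundary interval with centre $w_0$ whose endpoints $w_\pm$ satisfy $|w_\pm-w_0|=(2\lambda+2)h$. We show that some $w\in I$ has $d(w,E)\ge\delta$.

Suppose not, and choose $t_-,t_0,t_+$ whose images under $\xi$ are at distance less than $\delta$ from $w_-,w_0,w_+$, respectively. Since $d(y,I)\ge3\delta$, Claim 2 shows that all three parameters lie on the same side of $t$. Applied to the two halves of $I$, it shows that neither $t_-$ nor $t_+$ lies between the other two. Thus $t_0$ is the middle one, and some $t_*\in\{t_-,t_+\}$ lies between $t$ and $t_0$. In either order, \eqref{eq-sc} gives $d(\xi(t_*),\xi(t_0))\le2d(y,\xi(t_0))$. Hence
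\[
(2\lambda+2)h-2\delta<2(\lambda h+\delta),
\]
which is false.

Let $I_y$ be the boundary interval of Euclidean length $h/(3\lambda)$ centred at such a point $w$. Every $w'\in I_y$ satisfies
\[
h/6\le d(w',E)\le d(w',y)\le Ch.
\]
For a given $w'$, these inequalities leave at most $C$ possibilities for $j$. For each $j$ they leave, by \eqref{pack}, at most $C$ possibilities for $y\in P_j$. So the intervals $I_y$ have overlap at most $C$. All of them lie in one interval of length $C$, and the claim follows by adding their lengths.
\claimdone

We now put the claims together. Let $m=2$. Since $\xi$ is injective and piecewise isometric, $\nu(\{h=0\})$ is the one-dimensional Hausdorff measure of $E\cap\{h=0\}$ for $d$. This is at most $2\lambda$. With \eqref{layers} and Claim 4 we get $T\le C$, which bounds both the length and the fluctuations.

Let $m\ge3$. We may assume that $\varepsilon<2$. Take $\varepsilon$-fluctuations $(i_l,j_l)$, $1\le l\le M$, and a polygon $\xi$ that includes them all. For $l<l'$, \eqref{eq-sc} gives $d(x_{j_l},x_{j_{l'}})\ge d(x_{i_{l'}},x_{j_{l'}})>\varepsilon$. By Claim 3, at most $C\varepsilon^{-s}$ of the points $x_{j_l}$ have height at most $2\varepsilon$.

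For each of the others, the arc of $\xi$ of length $\varepsilon$ that ends at $x_{j_l}$ lies in $\{h>\varepsilon\}$, and these arcs are disjoint. By \eqref{layers} and Claim 3,
\[
\nu(\{h>\varepsilon\})\le C+C\sum_{j\ge1,\ 2^{-j}>\varepsilon}2^{j(s-1)}\le C\varepsilon^{1-s}.
\]
Therefore $M\le C\varepsilon^{-s}$.
\end{proof}

\section{A lower bound for Grushin half-planes}

Let $D>1$ and $a:=D-1$. The {\it Grushin half-plane} $G_D$ is the completion of $(0,\infty)\times\R$ with the Riemannian metric
\[
dr^2+r^{-2a}\,dv^2.
\]
Topologically it is $[0,\infty)\times\R$, and it is a CAT(0) space \cite[Theorem 3.5 and Remark 3.10]{DHPW23}.

Here is a short argument for the CAT(0) property. Given $r_0>0$, extend $r^{-a}$ from $[r_0,\infty)$ to a smooth, positive, convex, nonincreasing function $w$ on $\R$. The plane with metric $dr^2+w^2dv^2$ is complete and has curvature $-w''/w\le0$. For both metrics, the retraction $(r,v)\mapsto(\max\{r,r_0\},v)$ does not increase lengths. So $\{r\ge r_0\}$ is isometric to a convex subset of a Hadamard plane. Increasing unions and completions preserve the CAT(0) property. The argument also shows that geodesics between points of $\{r>0\}$ stay in $\{r>0\}$.

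\begin{theorem}\label{lower}
Let $X$ be a complete CAT(0) space containing an isometric copy of $G_D$, and let $(\gamma_n)$ be positive step-sizes with $\sum\gamma_n=\infty$. There is $p\in X$ with the following properties.
\begin{enumerate}[(i)]
\item For every $k\in\N$ there is $g_0:\N\to\N$, affine if the step-sizes are constant, such that the following holds for each nondecreasing $g\ge g_0$. There are a convex $1$-Lipschitz $f:X\to\R$ minimized at $p$ and a starting point in $B(p,4)$ for which every $(k,g)$-metastable $N$ satisfies
\[
N\ge\tilde g^{(M)}(0),\qquad M:=\Big\lfloor\frac14\Big(\frac{k+1}3\Big)^D\Big\rfloor.
\]
\item There are a convex $1$-Lipschitz $f:X\to\R$ minimized at $p$, a starting point in $B(p,4)$ and $c>0$ such that $x_n\to p$ and
\[
\Fl(\varepsilon)\ge\frac{c\,\varepsilon^{-D}}{\log(1/\varepsilon)}\qquad\text{for all sufficiently small }\varepsilon>0.
\]
In particular, $(x_n)$ has infinite length.
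\end{enumerate}
\end{theorem}
\begin{proof}
We begin with two distance estimates. Joining two points by a path that crosses over at the level $\max\{r,r'\}+|v-v'|^{1/D}$ gives
\begin{equation}\label{dist-up}
d((r,v),(r',v'))\le|r-r'|+3|v-v'|^{1/D}.
\end{equation}
A path of length at most $2\varepsilon$ that starts in $\{r\le\varepsilon\}$ stays in $\{r\le3\varepsilon\}$, so it changes $v$ by at most $2\varepsilon(3\varepsilon)^a$. Hence
\begin{equation}\label{dist-low}
0<r,r'\le\varepsilon,\quad|v-v'|\ge(3\varepsilon)^D\quad\Longrightarrow\quad d((r,v),(r',v'))\ge2\varepsilon.
\end{equation}
We take $p:=(0,1)\in G_D$. By \eqref{dist-up}, $[0,1]^2\subseteq B(p,4)$.

Tangent vectors will be written in the orthonormal frame $(\partial_r,r^a\partial_v)$. Along a unit speed geodesic in $\{r>0\}$, the quantity $r^{-2a}\dot v$ is constant and
\begin{equation}\label{concave}
\ddot r=-a\,r^{-2a-1}\dot v^2.
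\end{equation}
If $\dot v>0$, the unit tangent is therefore
\begin{equation}\label{tangent}
\Big(\pm\sqrt{1-(r/R)^{2a}},\ (r/R)^a\Big)
\end{equation}
for some $R>0$. Maximally extended, such a geodesic is a graph over a compact $v$-interval. It rises from $r=0$ to $r=R$ and falls back to $r=0$. We call it an {\it arch of height $R$}.

The closed region under an arch is convex. Indeed, its topological boundary in $G_D$ is the arch. A geodesic that left the region and returned would give a second geodesic between two points of the arch.

\claim{1} Let $\rho:[0,1]\to[0,1]$ be $C^1$ and strictly decreasing, with $\rho(1)=0$ and $|\rho'|<4^{-a}$. Every partition $0=v'_0<v'_1<\cdots\to1$ has a refinement $0=v_0<v_1<\cdots\to1$ such that $y_i:=(\rho(v_i),v_i)$ is an admissible sequence in $X$ with limit $p$.
\pfclaim
Call a unit vector $e=(e_1,e_2)$ at $(r,v)$ {\it shallow} if $e_2>0$ and $|e_1|<(r/4)^a$. This is an open condition. For $v<1$, the unit tangent of the graph of $\rho$ is proportional to $(\rho',\rho^{-a})$, so it is shallow. Over a compact subinterval of $[0,1)$, the directions of short geodesic chords approach these tangents uniformly. So we can subdivide each $[v'_j,v'_{j+1}]$ into finitely many pieces in such a way that every segment $[y_{i-1},y_i]$ arrives at $y_i$ with a shallow tangent.

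Fix $i\ge1$. The function $r$ is concave along $[y_{i-1},y_i]$ by \eqref{concave}, and $r(y_i)<r(y_{i-1})$. So the tangent at $y_i$ has negative first component. Prolong the segment slightly, to a point $q\ne y_i$ where its tangent $e$ is still shallow and
\[
e_1<0,\qquad r(y_{i+1})<r(q)<1,\qquad 0<v(q)<v_{i+1}.
\]

Consider the arch through $q$ with tangent $(e_2,-e_1)$, and let $H_i$ be the region under it. The arch is rising at $q$. By \eqref{tangent}, its height $R$ satisfies $(r(q)/R)^a=-e_1<(r(q)/4)^a$, so $R>4$. On the rising part, $dv/dr\ge R^{-a}r^{2a}$. Between $q$ and the top, $v$ thus increases by at least
\[
\int_{R/2}^RR^{-a}r^{2a}\,dr\ge\frac R2\Big(\frac R4\Big)^a>1.
\]
Hence $H_i$ contains $[0,r(q)]\times[v(q),1]$, and with it all $y_j$ for $j>i$.

The segment $[y_{i-1},q]$ is orthogonal to the arch. For each of its points, the nearest point of the arch is therefore $q$. In particular, it meets the arch only at $q$. Just before $q$ it has $v<v(q)$ and $r>r(q)$, so it lies outside $H_i$ there, and hence everywhere except at $q$. It follows that $d(y,H_i)=d(y,q)$ for all $y\in[y_{i-1},q]$. As $H_i$ is closed and convex in $X$ too, the sequence is admissible.
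\claimdone

(i) We may assume that $M\ge1$. Put $\varepsilon:=1/(k+1)$ and $J:=3M$, so that $J(3\varepsilon)^D<1$. Apply Claim 1 to $\rho(v):=5^{-a}\varepsilon(1-v)$ and a partition with $v'_j=j(3\varepsilon)^D$ for $j\le J$. By \eqref{dist-low}, the resulting admissible sequence has terms $z_j:=y_{i_j}$, with $0=i_0<\dots<i_J$, such that $d(z_{j-1},z_j)>\varepsilon$.

With the notation of Proposition~\ref{realize}, let $A:=\max_{1\le i\le i_J}A_i$. Since $t_n\to\infty$, there is a strictly increasing $\sigma_0:\N\to\N$ with
\[
t_{\sigma_0(n)}-t_n\ge A(1+t_n)\qquad(n\in\N).
\]
For constant step-sizes, $\sigma_0$ can be taken affine. Put $\sigma:=\sigma_0^{(i_J)}$ and $g_0:=\sigma^{(3)}$.

\claim{2} If the integers $\tau_j$ satisfy $\tau_0=0$ and $\tau_j\ge\sigma(\tau_{j-1})$ for $1\le j\le J$, then some convex $1$-Lipschitz $f$ minimized at $p$ gives $x_{\tau_j}=z_j$ for all $j\le J$.
\pfclaim
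Set $n_{i_j}:=\tau_j$, and set $n_i:=\sigma_0(n_{i-1})$ for the remaining $i<i_J$. Then $n_i\geq\sigma_0(n_{i-1})$ for all $1\le i\le i_J$, which gives \eqref{times} for these $i$. Choose the later $n_i$ large enough and apply Proposition~\ref{realize}.
\claimdone

Let $g\ge g_0$ be nondecreasing and put $N_l:=\tilde g^{(l)}(0)$, so that $N_l\ge\sigma^{(3)}(N_{l-1})$. For $1\le l\le M$, let $N_l^+:=\sigma(N_l)$, and let $N_l^-$ be the largest $n$ with $\sigma(n)\le N_l$. Then $N_l^-\ge\sigma^{(2)}(N_{l-1})$. So Claim 2 applies to the times
\[
0,\ N_1^-,\ N_1,\ N_1^+,\ \dots,\ N_M^-,\ N_M,\ N_M^+.
\]

Take any $N\le N_M$, and choose $1\le l\le M$ with $N_{l-1}\le N\le N_l$. If $N\le N_l^-$, the interval from $N$ to $\tilde g(N)$ contains $N_l^-$ and $N_l$, because $\tilde g(N)\ge\tilde g(N_{l-1})=N_l$. Otherwise $\sigma(N)>N_l$. Then $\tilde g(N)\ge\sigma^{(2)}(N)\ge N_l^+$, and the interval contains $N_l$ and $N_l^+$. In both cases $N$ is not $(k,g)$-metastable.

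\medskip
(ii) Let $\rho(v):=5^{-a}\exp(-1/(1-v))$, with $\rho(1):=0$. Apply Claim 1 to a partition with $v'_{j+1}-v'_j\le\rho(v'_{j+1})^D$. The refinement satisfies $v_i-v_{i-1}\le\rho(v_i)^D$. By Proposition~\ref{realize}, there is a proximal sequence that runs along the polygon, visits every $y_i$, and so converges to $p$.

For small $\varepsilon$, we have $\rho\le\varepsilon$ on $I:=[1-1/\log(1/\varepsilon),1)$. Hence $v_i-v_{i-1}\le\varepsilon^D$ whenever $v_i\in I$. We can thus select at least
\[
\frac{\varepsilon^{-D}}{(3^D+1)\log(1/\varepsilon)}-1
\]
of the $v_i\in I$ with consecutive differences at least $(3\varepsilon)^D$. The bound on $\Fl(\varepsilon)$ follows from \eqref{dist-low}. Since $D>1$, we get $\varepsilon\Fl(\varepsilon)\to\infty$, so the length is infinite.
\end{proof}

\begin{remark}
Part (i) also limits rates of the form in Theorem~\ref{LS}, for any nondecreasing $\beta,\chi$ independent of $f$ and $g$. If $g$ is nondecreasing and $g(n)\ge\beta(\chi(n,n,4k+3))$, one step of that recursion is at most $\tilde g^{(2)}$. So for $b=4$ at least $M/2$ steps are needed.
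\end{remark}

\section{Grushin half-planes inside CAT(0) half-spaces}

We now show that the bound $m-1$ on the exponent in Theorem~\ref{upper} cannot be lowered.

\begin{theorem}\label{main}
Let $m\ge3$ and $1<D<m-1$.
\begin{enumerate}[(i)]
\item For some $\lambda$, there is a $\lambda$-half-space of dimension $m$ in which both conclusions of Theorem~\ref{lower} hold with exponent $D$, for all positive step-sizes with divergent sum.
\item There are absolute constants $D_0>1$ and $C$ such that for $D\le D_0$ one can take $\lambda=1+C\sqrt{D-1}$.
\end{enumerate}
\end{theorem}

Part (i) relies on two published results. A homeomorphism $F$ is {\it quasisymmetric} if there is a homeomorphism $\psi$ of $[0,\infty)$ such that $|x-y|\le t|x-z|$ implies $|F(x)-F(y)|\le\psi(t)|F(x)-F(z)|$.

\begin{enumerate}
\item[(RV)] Let $a>0$ be rational and $l:=\lfloor a\rfloor+1$. There are a quasisymmetric homeomorphism $\phi$ of $\R^l\times\R$ and a constant $L$ such that, for every $(z,v)$ with $z\ne0$, the map $|z|^{a/(1+a)}\phi$ is $L$-bi-Lipschitz on the ball with centre $(z,v)$ and radius $|z|/2$. This is the main construction of Romney and Vellis \cite[Sections 1.1 and 4]{RV17}, which extends one of Wu \cite{Wu15}.
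\item[(TV)] For $m\geq3$, every quasisymmetric homeomorphism of $\R^{m-1}$ extends to a quasisymmetric homeomorphism of $\R^m_+$ that is bi-Lipschitz on the interior for the hyperbolic metric $|dx|/h(x)$. This is due to Tukia and V\"ais\"al\"a \cite{TV82}. They state it for quasiconformal maps; quasisymmetry of the extension follows by reflection.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $a:=D-1$ and $\kappa:=a/D$. Write the open half-space as
\[
U:=\{(y,v)\mid y=(\bar y,h)\in\R^{m-2}\times(0,\infty),\ v\in\R\}.
\]
Call a homeomorphism $F$ from $U$ onto an open Euclidean half-space {\it $\mu$-adapted} if, for every path $\Gamma$ in $U$,
\[
\mu^{-1}\int_\Gamma|y|^{-\kappa}\,ds\le\operatorname{length}(F\circ\Gamma)\le\mu\int_\Gamma|y|^{-\kappa}\,ds.
\]

\claim{1} If a $\mu$-adapted map exists and $0<\eta<1$, then $G_D$ embeds isometrically in a $\lambda$-half-space of dimension $m$, where
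\[
\lambda=\mu^2D\,\frac{1+\eta}{1-\eta}\Big(\frac2\eta\Big)^a.
\]
\pfclaim
By \eqref{concave} and continuity, $r$ is a concave function on $G_D$. So the wedge
\[
W:=\{((r,v),z)\in G_D\times\R^{m-2}\mid\eta|z|\le r\}
\]
is a closed convex subset of a complete CAT(0) space. It contains $G_D\times\{0\}$. The subset $W^\circ$ where $\eta|z|<r$ is convex and dense in $W$. Its distance is therefore the length distance of $dr^2+|dz|^2+r^{-2a}dv^2$ within $W^\circ$.

Define a homeomorphism $S:U\to W^\circ$ by
\[
S(y,v):=((u_0+\eta|z|,\,v),\,z),\qquad\text{where }u=(z,u_0):=|y|^{-\kappa}y.
\]
The radial substitution is the usual one for Grushin metrics \cite{Mey11}. Along a Lipschitz path we have, almost everywhere,
\[
D^{-1}|y|^{-\kappa}|\dot y|\le|\dot u|\le|y|^{-\kappa}|\dot y|,\qquad
(1-\eta)|\dot u|\le|(\dot r,\dot z)|\le(1+\eta)|\dot u|.
\]
Also $\eta|u|\le r\le2|u|$ and $|u|^{-a}=|y|^{-\kappa}$. Hence the length of $S\circ\Gamma$ lies between $(1-\eta)D^{-1}2^{-a}$ and $(1+\eta)\eta^{-a}$ times $\int_\Gamma|y|^{-\kappa}ds$.

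If $F$ is $\mu$-adapted, then $S\circ F^{-1}$ is bi-Lipschitz, and the ratio of its upper and lower constants is at most $\lambda$. It extends to a bi-Lipschitz map between the completions $\R^m_+$ and $W$. After a dilation of $\R^m_+$, the metric pulled back from $W$ satisfies \eqref{bilip}.
\claimdone

\claim{2} If $D\in(m-2,m-1)$ is rational, there is a $\mu$-adapted map for some $\mu$.
\pfclaim
Here $\lfloor a\rfloor+1=m-2$, so (RV) gives a map $\phi$ of the boundary of $U$. Let $F$ be its extension by (TV). We write $\asymp$ for equality up to factors bounded independently of the points involved.

Let $P=(\bar y,h,v)\in U$. Choose $z\in\R^{m-2}$ with $|z-\bar y|=4h$ and $|z|=|\bar y|+4h$. Consider the boundary points $w':=(z,0,v)$ and $w'':=(z,0,v+h)$. Then $|P-w'|=\sqrt{17}\,h$ and $|w''-w'|=h$, while every boundary point is at distance at least $h$ from $P$. By quasisymmetry and (RV), the distance $h'$ from $F(P)$ to the boundary satisfies
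\[
h'\asymp|F(P)-F(w')|\asymp|F(w'')-F(w')|\asymp h|z|^{-\kappa}\asymp h|y|^{-\kappa}.
\]
Since $F$ is hyperbolically bi-Lipschitz, its upper and lower Euclidean stretching factors at $P$ are $\asymp h'/h\asymp|y|^{-\kappa}$.
\claimdone

Claims 1 and 2 and Theorem~\ref{lower} prove (i), since the conclusions for one exponent imply those for all smaller exponents.

For (ii) we need an adapted map with $\mu$ close to $1$. We get one by averaging a flat von Koch curve, in the manner of Beurling and Ahlfors \cite{BA56}; compare the snowflake parametrizations of David and Toro \cite{DT99}. For $D$ close to $1$, define a small $\delta>0$ by
\[
q:=\frac1{2+2\cos\delta}=4^{-1/D}.
\]
Then $a\asymp\kappa\asymp\delta^2$ and $4q=4^\kappa$. From here on, all implied constants are absolute.

\claim{3} For sufficiently small $\delta$, there is a $(1+O(\delta))$-adapted map.
\pfclaim
Let $K:[0,1]\to\mathbb C$ be the von Koch curve from $0$ to $1$, with its standard parametrization, whose generator consists of four segments of length $q$ with arguments $0,\delta,-\delta,0$. Extend it to $\R$ by $K(4t)=K(t)/q$ and $K(-t)=-K(t)$.

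For $j\in\mathbb Z$, let $K_j$ be the piecewise affine interpolant of $K$ at the nodes $4^{-j}\mathbb Z$. It has constant speed $4^{j\kappa}$. It turns by at most $2\delta$ at each node, because the generator preserves the directions at the ends of a segment. Also $|K_{j+1}-K_j|=O(\delta q^j)$, and so $|K-K_j|=O(\delta q^j)$.

Given $v\in\R$ and $\varrho>0$, choose $j$ with $4\varrho<4^{-j}\le16\varrho$. The interval $[v-2\varrho,v+2\varrho]$ contains at most one node. Hence there is $\omega=\omega(\varrho,v)\in\mathbb C$ with $|\omega|=1$ such that
\begin{equation}\label{flat}
K(v+t)=K(v)+\omega\varrho^{-\kappa}t+O(\delta\varrho^{1-\kappa})\qquad(|t|\le2\varrho).
\end{equation}

Fix a smooth even probability density $\varphi$ supported in $[-1,1]$, and put
\[
A(\varrho,v):=\frac1\varrho\int_\R K(t)\,\varphi\Big(\frac{t-v}\varrho\Big)\,dt.
\]
This averaging preserves affine functions. At a given point $(\varrho,v)$, subtract the affine part of \eqref{flat} from $K$ and differentiate the kernel. This gives
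\begin{gather*}
A=K(v)+O(\delta\varrho^{1-\kappa}),\qquad A_v=\omega\varrho^{-\kappa}+O(\delta\varrho^{-\kappa}),\\
|A_\varrho|+\varrho|A_{vv}|+\varrho|A_{v\varrho}|=O(\delta\varrho^{-\kappa}).
\end{gather*}

Write $y=(y_1,y')$ with $y_1\in\R$. Since $m\ge3$, the last coordinate of $y'$ is $h$. With $\varrho:=|y|$, define
\[
F(y,v):=\big(A(\varrho,v)+\mathrm i\,y_1A_v(\varrho,v),\ \varrho^{-\kappa}y'\big)\in U':=\mathbb C\times\R^{m-3}\times(0,\infty).
\]
The estimates above yield
\begin{align}
dF&=\varrho^{-\kappa}\big[\big(\omega(dv+\mathrm i\,dy_1),\,dy'\big)+O(\delta)\big],\label{dF}\\
F&=(K(v),0)+\varrho^{-\kappa}(\mathrm i\omega y_1,y')+O(\delta\varrho^{1-\kappa}).\label{Fval}
\end{align}
By \eqref{dF}, $\varrho^\kappa dF$ is within $O(\delta)$ of a linear isometry. Thus $F$ is a local diffeomorphism with the required effect on lengths. It remains to show that it is a bijection onto $U'$.

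If $|v|\le2\varrho$, then \eqref{flat} with $t=-v$ gives $K(v)=\omega\varrho^{-\kappa}v+O(\delta\varrho^{1-\kappa})$. By \eqref{Fval}, $|F|\ge\frac12\varrho^{1-\kappa}$. If $|v|>2\varrho$, then \eqref{flat} at the point $0$ and the scale $|v|$ gives $|K(v)|=(1+O(\delta))|v|^{1-\kappa}$. By \eqref{Fval}, $|F|\ge\frac14|v|^{1-\kappa}$. So bounded sets have bounded preimages.

Moreover, the last coordinate of $F$ is at most $h^{1-\kappa}$, which tends to $0$ with $h$. Hence $F:U\to U'$ is proper. A proper local diffeomorphism between connected manifolds is a covering map, and $U'$ is simply connected. So $F$ is a diffeomorphism.
\claimdone

Finally, apply Claim 1 with this map and $\eta:=\delta$. Since $a=O(\delta^2)$, we have $(2/\delta)^a=1+O(\delta)$. Thus $\lambda=1+O(\delta)=1+O(\sqrt{D-1})$, and (ii) follows from Theorem~\ref{lower}.
\end{proof}

\begin{remark}
For $m\geq3$ and fixed $\lambda>1$, Theorems~\ref{upper} and~\ref{main} place the critical exponent for $\lambda$-half-spaces strictly between $1$ and $m-1$, and show that it tends to $m-1$ as $\lambda\to\infty$. We have not determined its value for a given $\lambda$.
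\end{remark}

\begin{thebibliography}{99}

\bibitem{Bac13}
M. Ba\v c\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.

\bibitem{Koh08}
U. Kohlenbach, {\it Applied proof theory: Proof interpretations and their use in mathematics}, Springer, 2008.

\bibitem{KLN18}
U. Kohlenbach, L. Leu\c stean, A. Nicolae, Quantitative results on Fej\'er monotone sequences, Commun. Contemp. Math. 20 (2018), 1750015.

\bibitem{LS18}
L. Leu\c stean, A. Sipo\c s, Effective strong convergence of the proximal point algorithm in CAT(0) spaces, arXiv:1801.02179, 2018.

\bibitem{MP91}
P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991), 211--227.

\bibitem{DLS10}
A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, J. Math. Pures Appl. 94 (2010), 183--199; arXiv:0809.0150.

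\bibitem{DDDL15}
A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{Oht20}
S. Ohta, Self-contracted curves in CAT(0)-spaces and their rectifiability, J. Geom. Anal. 30 (2020), 936--967; arXiv:1711.09284.

\bibitem{Zol18}
V. Zolotov, Sets with small angles in self-contracted curves, arXiv:1804.00234, 2018.

\bibitem{LOZ21}
N. Lebedeva, S. Ohta, V. Zolotov, Self-contracted curves in spaces with weak lower curvature bound, Int. Math. Res. Not. (2021), 8623--8656; arXiv:1902.01594.

\bibitem{DHPW23}
X. Dai, S. Honda, J. Pan, G. Wei, Singular Weyl's law with Ricci curvature bounded below, Trans. Amer. Math. Soc. Ser. B 10 (2023), 1212--1253; arXiv:2208.13962.

\bibitem{RV17}
M. Romney, V. Vellis, Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces, Math. Res. Lett. 24 (2017), 1177--1203; arXiv:1503.06588.

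\bibitem{TV82}
P. Tukia, J. V\"ais\"al\"a, Quasiconformal extension from dimension $n$ to $n+1$, Ann. of Math. 115 (1982), 331--348.

\bibitem{BH99}
M. R. Bridson, A. Haefliger, {\it Metric spaces of non-positive curvature}, Springer, 1999.

\bibitem{KS14}
U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266--304.

\bibitem{DCL19}
E. Durand-Cartagena, A. Lemenant, Self-contracted curves are gradient flows of convex functions, Proc. Amer. Math. Soc. 147 (2019), 2517--2531.

\bibitem{HZ12}
M. Hru\v s\'ak, O. Zindulka, Cardinal invariants of monotone and porous sets, J. Symbolic Logic 77 (2012), 159--173.

\bibitem{Wu15}
J.-M. Wu, Bilipschitz embedding of Grushin plane in $\R^3$, Ann. Sc. Norm. Super. Pisa Cl. Sci. 14 (2015), 633--644.

\bibitem{Mey11}
W. Meyerson, The Grushin plane and quasiconformal Jacobians, arXiv:1112.0078, 2011.

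\bibitem{BA56}
A. Beurling, L. Ahlfors, The boundary correspondence under quasiconformal mappings, Acta Math. 96 (1956), 125--142.

\bibitem{DT99}
G. David, T. Toro, Reifenberg flat metric spaces, snowballs, and embeddings, Math. Ann. 315 (1999), 641--710.

\end{thebibliography}
\end{document}
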